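\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{enumerate}
\usepackage{tabularx}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{\normalfont Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\hornenum}{\textsc{Horn}$_k$\textsc{-MSS}$\cdot$\textsc{Enum}}
\newcommand{\cutenum}{\textsc{Cut}$_k\cdot$\textsc{Enum}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\body}{\operatorname{body}}
\newcommand{\occ}{\operatorname{Occ}}
\newcommand{\problembox}[3]{\par\medskip\noindent
\begin{tabularx}{\textwidth}{@{\hspace{\parindent}} l X}
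\multicolumn{2}{@{\hspace{\parindent}}l}{#1}\\
\textbf{Input:} & #2\\
\textbf{Output:} & #3
\end{tabularx}\par\medskip}

\title{On the gap between polynomial delay\\ and incremental-polynomial time\\ for Horn subformulas and directed cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a digraph with a root and $k$ terminals, we want to list the minimal vertex sets whose removal makes some terminal unreachable.
This is equivalent to listing the maximal satisfiable subformulas of a Horn expression with one negative clause of size $k$ and definite clauses of size at most two, where some clauses are hard and must be kept.
We prove that, for every fixed $k\geq 2$, the first $i$ solutions can be listed in time $i^{k-1}$ times a polynomial in the input size.
Under the Strong Exponential Time Hypothesis (SETH), the exponent $k-1$ is optimal, even for total time.
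Hence, under SETH, three terminals give a natural problem that can be solved in incremental-polynomial time but not with polynomial delay.
In contrast, we obtain polynomial delay for all Horn expressions with hard and soft clauses of size at most two.
\end{abstract}

\section{Introduction}

Three notions of efficiency are standard in enumeration~\cite{JYP88,Str19}.
For an instance $I$ with $t$ solutions, \emph{output-polynomial time} asks for a total time of $\poly(|I|,t)$.
\emph{Incremental-polynomial time} also asks, for every $i\leq t$, that the first $i$ solutions appear within time $i^a\cdot\poly(|I|)$; we call the constant $a$ the \emph{exponent} of the algorithm.
\emph{Polynomial delay} asks that the algorithm never work for more than $\poly(|I|)$ steps without producing a solution or halting, which forces exponent~$1$.
The usual way to prove a lower bound is to show that it is NP-hard to decide whether a given list of solutions can be extended.
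This rules out all three notions at once, so it cannot tell them apart.

Yet many problems are stuck between the last two.
The minimal transversals of a hypergraph of bounded dimension~\cite{EG95}, the circuits of a binary matroid~\cite{KBE05} and the minimal multicuts of a graph (see~\cite{KK20}) can be listed in incremental-polynomial time, and we know of no polynomial-delay algorithm for them.
Capelli and Strozecki~\cite{CS19} proved that the exponents form a strict hierarchy under the Exponential Time Hypothesis (ETH), using versions of SAT padded with dummy solutions.
Mary~\cite{Mar26} recently gave conditional lower bounds showing that, for minimal transversals, the degree of the running time must grow with the dimension.
A bound of that kind is compatible with polynomial delay in each fixed dimension.
To our knowledge, no natural problem has been shown, under a standard hypothesis, to admit incremental-polynomial time but not polynomial delay; see~\cite{Str19} for background on this question.

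We find such problems among those that ask for the maximal satisfiable subformulas (MSS) of a formula.
Following the work of B\'erczi et al.~\cite{BBC21}, Creignou et al.~\cite{CDOV25} asked whether MSS can be listed efficiently whenever satisfiability is easy.
Defrain, Jazeron, and Makino~\cite{DJM26} gave a negative answer.
Unless $\mathrm{P}=\mathrm{NP}$, output-polynomial time is impossible for Horn expressions with one long negative clause and other clauses of size at most seven.
Their reduction arranges implications in a circle, so that an extra solution exists only if the whole circle can be traversed consistently.

In this note we keep the single negative clause, let $k$ be its size, and restrict the other clauses to size two.
As is common in work on maximum satisfiability, we allow some clauses to be \emph{hard}, meaning that every subformula must keep them.
The problem is then equivalent to a basic one in network reliability: list the minimal sets of vertices whose failure disconnects a root from at least one of $k$ terminals in a digraph.
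For every fixed $k\geq 2$, we give an incremental-polynomial time algorithm with exponent $k-1$ (Theorem~\ref{thm:upper}).
We prove that, under SETH, no algorithm has total time $t^{k-1-\varepsilon}\cdot\poly(|I|)$ for any $\varepsilon>0$ (Corollary~\ref{cor:seth}).
So, under SETH, the case $k=3$ separates incremental-polynomial time from polynomial delay, and every positive integer is the exact exponent for some~$k$.
For large enough constant $k$, the separation only needs ETH.
We also show that a clause of size three is necessary: if all clauses of a Horn expression have size at most two, polynomial delay is possible with any number of negative clauses (Theorem~\ref{thm:two}).
The algorithms work with or without hard clauses, while the lower bounds for Horn expressions use them.

With one terminal, listing cuts is classical~\cite{PS96,KK98}.
Cuts that separate at least one of several pairs of vertices were studied by Khachiyan et al.~\cite{KBE07}.
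Output-polynomial time is impossible, unless $\mathrm{P}=\mathrm{NP}$, for minimal dicuts~\cite{KBEG08}, for inclusion-wise minimal separators~\cite{BDK24}, and for minimal separators in directed hypergraphs~\cite{KM25}.
Our lower bound combines the circular implications of~\cite{DJM26} with the splitting of variables into blocks used by Williams~\cite{Wil05}.
The terminals divide the circle into segments, and apart from the solutions that go all the way around, a minimal solution can record an assignment on one segment only.
The algorithm rests on a converse that holds in every digraph: apart from some that are easy to list, every minimal cut is assembled from at most $k-1$ others.

\section{Preliminaries}

A Horn clause is \emph{definite} if it has exactly one positive literal, and \emph{negative} if it has none.
We write a definite clause $c$ of size at most two as $\body(c)\to\head(c)$, where $\body(c)$ is the constant $\top$ if $c$ is a unit clause.
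Each clause of an expression $\phi$ is declared \emph{hard} or \emph{soft}, and we assume that the hard clauses are satisfiable together.
An \emph{MSS} of $\phi$ is an inclusion-wise maximal satisfiable set of its clauses among those that contain all hard clauses.

We may assume that all negative clauses are hard.
Indeed, a soft clause $(\overline{y_1}\vee\overline{y_2}\vee\dots\vee\overline{y_r})$ can be replaced by the soft clause $y_1\to z$ and the hard clause $(\overline{z}\vee\overline{y_2}\vee\dots\vee\overline{y_r})$, where $z$ is a new variable.

Digraphs have no loops.
Let $G=(V,E)$ be a digraph with a \emph{root} $s$ and a set $R\subseteq V\setminus\{s\}$ of \emph{terminals}.
The sets of in-neighbors and out-neighbors of a vertex $v$ are $N^-(v)$ and $N^+(v)$.
For $X\subseteq V$, let $N(X)$ be the set of vertices outside $X$ that have an in-neighbor in $X$, and let $N[X]:=X\cup N(X)$.
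For $D\subseteq V\setminus\{s\}$, let $X_D$ be the set of vertices reachable from $s$ in $G-D$.
We call $D$ a \emph{cut} if $R\not\subseteq X_D$.
Minimality is always meant for inclusion.
We study the following problems, for a fixed integer $k\geq 2$.

\problembox{MSS of a Horn expression with one negative clause (\hornenum)}
{a Horn expression $\phi$ with hard and soft clauses, consisting of one negative clause of size $k$ and of definite clauses of size at most two.}
{the MSS of $\phi$.}

\problembox{Minimal cuts for $k$ terminals (\cutenum)}
{a digraph $G$, a root $s$, and a set $R$ of $k$ terminals.}
{the minimal cuts.}

Let us check that the two problems are equivalent.
Given a digraph, introduce two variables $v^-,v^+$ for each vertex $v$.
Take the soft clauses $v^-\to v^+$ for $v\neq s$, the hard clauses $u^+\to v^-$ for $uv\in E$, and the hard clauses $(s^+)$ and $\bigvee_{w\in R}\overline{w^+}$.
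The sets of soft clauses omitted by the MSS correspond exactly to the minimal cuts.

Conversely, let $\phi$ be a Horn expression whose definite clauses have size at most two.
Write $x\Rightarrow y$ if $x=y$ or a chain of hard definite clauses leads from $x$ to $y$.
Let $G_\phi$ be the digraph whose vertices are the soft clauses and a root $s$, where $\head(s):=\top$.
It has an arc from $c$ to a soft clause $c'\neq c$ whenever $\head(c)\Rightarrow\body(c')$.
After removing a set $D$ of soft clauses, the least model of the remaining definite clauses sets a variable $y$ to true if and only if
\begin{equation}\label{eq:model}
\head(c)\Rightarrow y\quad\text{for some } c\in X_D .
\end{equation}
If the only negative clause is $(\overline{y_1}\vee\dots\vee\overline{y_k})$, add terminals $w_1,\dots,w_k$, with an arc $cw_j$ whenever $\head(c)\Rightarrow y_j$.
Then the complements of the MSS are the minimal cuts that contain no terminal.
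Every other minimal cut is one of the $k$ singletons $\{w_j\}$.
Hence all the bounds below pass from one problem to the other.

Our lower bounds rely on the hypotheses of Impagliazzo and Paturi~\cite{IP01}.
ETH states that for some $\delta>0$, the satisfiability of a $3$-CNF $\psi$ on $n$ variables cannot be decided in time $2^{\delta n}\cdot\poly(|\psi|)$.
From SETH we only use the following consequence: for no $\delta<1$ can the satisfiability of an arbitrary CNF be decided within that time.

\section{The algorithm}

Throughout this section we assume that every terminal is reachable from $s$, as otherwise the empty set is the only minimal cut.
Then $\{w\}$ is a minimal cut for each $w\in R$.

For a set $U$ containing $s$, let $\langle U\rangle$ be the set of vertices reachable from $s$ in $G[U]$.
A \emph{region} is a set $X$ containing $s$ such that $\langle X\rangle=X$.
Thus $\langle U\rangle$ is the largest region inside~$U$.
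Every set $X_D$ is a region with $N(X_D)\subseteq D$, and every region satisfies $X_{N(X)}=X$.
We call a region $X$ \emph{critical} if $N(X)$ is a minimal cut.
By these observations, $X\mapsto N(X)$ is a bijection from critical regions to minimal cuts.

Let $X$ be a region, $v\in N(X)$ and $w\in R$.
We say that $v$ \emph{feeds $w$ from $X$} if there is a walk from $v$ to $w$, possibly of length zero, all of whose vertices after the first lie outside $N[X]$.
We will often use that $v$ then feeds $w$ from every region $Y\subseteq X$ such that $v\in N(Y)$, because $N[Y]\subseteq N[X]$.
The region $X$ is \emph{tight for $w$} if $w\notin X$ and every vertex of $N(X)$ feeds $w$ from~$X$.

\begin{lemma}\label{lem:tight}
Let $X$ be a region and $w$ a terminal.
\begin{enumerate}[(i)]
\item If $X$ is tight for $w$ and $D\subsetneq N(X)$, then $w\in X_D$.
\item $X$ is critical if and only if $R\setminus X\neq\emptyset$ and $X$ is tight for every terminal in $R\setminus X$.
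\item If $X$ is tight for $w$, $v\in N(X)$ and $s\notin N^-(v)$, then $\langle X\setminus N^-(v)\rangle$ is a proper subset of $X$ that is tight for $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $v\in N(X)\setminus D$, go from $s$ to $v$ through $X$, and continue along a walk that feeds $w$.
This walk avoids $D$.

The ``if'' part of (ii) follows from (i), since $X\subseteq X_D$ whenever $D\subseteq N(X)$.
Now let $X$ be critical.
Then $R\setminus X\neq\emptyset$ since $N(X)$ is a cut.
Let $w'\in R\setminus X$ and $v\in N(X)$.
As $N(X)\setminus\{v\}$ is not a cut, some path from $s$ to $w'$ avoids it.
The last vertex of this path that lies in $N[X]$ cannot belong to $X$, so it is $v$.
Hence $v$ feeds $w'$ from~$X$.

For (iii), let $Y:=\langle X\setminus N^-(v)\rangle$.
As $v$ has an in-neighbor in $X$, we have $Y\subsetneq X$.
Also $N[Y]\subseteq N[X]\setminus\{v\}$.
A vertex of $N(Y)$ lies in $N(X)$ or in $N^-(v)$.
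In the first case it feeds $w$ from $X$, hence from $Y$.
In the second case it feeds $w$ from $Y$ by using its arc to $v$ and then the walk by which $v$ feeds $w$ from $X$.
\end{proof}

The operation in (iii) is the familiar step that pushes a minimal separator across one of its vertices~\cite{KK98}.
With several terminals, this step may cut off a new terminal, and the result need not be critical.
The next lemma shows that it is enough to push several critical regions and intersect the results.

\begin{lemma}\label{lem:assemble}
Let $X$ be a critical region.
Then $X=X_{\{w\}}$ for some $w\in R$, or there are an integer $p$ with $1\leq p\leq|R\setminus X|$, critical regions $U_1,\dots,U_p$ that strictly contain $X$, and vertices $v_j\in N(U_j)\setminus N^+(s)$ such that
\[
X=\Big\langle\,\bigcap_{j=1}^p \big(U_j\setminus N^-(v_j)\big)\Big\rangle .
\]
\end{lemma}

\begin{proof}
Let $J\subseteq R\setminus X$ be the set of terminals $w$ for which some critical region strictly contains $X$ and does not contain $w$.
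For every $w\in R\setminus X$, the critical region $X_{\{w\}}$ contains $X$ and does not contain $w$.
So if $J=\emptyset$, then $X=X_{\{w\}}$ for such a $w$.
From now on, assume that $J\neq\emptyset$.

For each $w\in J$, let $U_w$ be inclusion-wise minimal among the critical regions that strictly contain $X$ and do not contain $w$.
Since $N(U_w)$ and $N(X)$ are distinct minimal cuts, we can choose $v_w\in N(U_w)\setminus N(X)$.
This vertex lies outside $N[X]$, so it has no in-neighbor in $X$.
In particular $v_w\notin N^+(s)$.
For a non-empty set $K\subseteq J$, define
\[
Z_K:=\Big\langle\,\bigcap_{w\in K}\big(U_w\setminus N^-(v_w)\big)\Big\rangle .
\]
Then $X\subseteq Z_K\subsetneq U_w$ for all $w\in K$.
Our goal is to find $K$ with $Z_K=X$.
Call $K$ \emph{coherent} if $Z_K$ is tight for every terminal in $K$.
By Lemma~\ref{lem:tight}(ii) and (iii), singletons are coherent.

\begin{claim}\label{claim:out}
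If $K$ is coherent and $Z_K\neq X$, then some terminal of $J\setminus K$ is not in $Z_K$.
\end{claim}

\begin{claimproof}
The set $N(Z_K)$ is a cut, so it contains a minimal cut $D$.
The critical region $X_D$ satisfies $X_D\supseteq Z_K\supsetneq X$.
Choose a terminal $w\notin X_D$.
Then $w\in J$ and $w\notin Z_K$.
Suppose that $w\in K$.
As $Z_K$ is tight for $w$, Lemma~\ref{lem:tight}(i) gives $D=N(Z_K)$.
Thus $Z_K$ is critical, it does not contain $w$, and $X\subsetneq Z_K\subsetneq U_w$.
This contradicts the choice of~$U_w$.
\end{claimproof}

\begin{claim}\label{claim:cycle}
Let $K_1,\dots,K_q$ be coherent sets, with indices taken modulo $q$.
Suppose that for every $j$, some terminal of $K_{j+1}$ is not in $Z_{K_j}$.
Then $K:=K_1\cup\dots\cup K_q$ is coherent.
\end{claim}

\begin{claimproof}
Write $Z:=Z_K$ and $Z_j:=Z_{K_j}$, so that $Z=\langle Z_1\cap\dots\cap Z_q\rangle$.
No terminal of $K$ is in $Z$.
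Let $v\in N(Z)$.
It lies in $N[Z_j]$ for every $j$, and it lies outside $Z_j$ for at least one $j$.
For such a $j$ we have $v\in N(Z_j)$, so $v$ feeds all terminals of $K_j$ from $Z_j$, and hence from $Z$.

It remains to show, for every $j$, that if $v$ feeds all terminals of $K_{j+1}$ from $Z$, then it feeds all terminals of $K_j$ from $Z$.
Choose $w\in K_{j+1}\setminus Z_j$ and a walk $P$ by which $v$ feeds $w$ from $Z$.
Let $v'$ be the first vertex of $P$ outside $Z_j$.
As $P$ starts in $N[Z_j]$, we have $v'\in N(Z_j)$.
So for every $w'\in K_j$, there is a walk from $v'$ to $w'$ whose vertices after the first avoid $N[Z_j]\supseteq N[Z]$.
Following $P$ up to $v'$ and then this walk shows that $v$ feeds $w'$ from~$Z$.
\end{claimproof}

Take a partition of $J$ into as few coherent sets as possible, and suppose that $Z_K\neq X$ for every part $K$.
Draw an arc from a part $K$ to another part $K'$ if some terminal of $K'$ is not in $Z_K$.
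By Claim~\ref{claim:out}, an arc leaves every part, so there is a directed cycle through at least two parts.
By Claim~\ref{claim:cycle}, the union of these parts is coherent, which contradicts the choice of the partition.
Hence $Z_K=X$ for some part $K$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every fixed $k\geq 2$, \cutenum{} and \hornenum{} can be solved in incremental-polynomial time with exponent $k-1$, and in total time $t^{k-1}\cdot\poly(|I|)$.
\end{theorem}

\begin{proof}
We list the critical regions.
Those that contain no terminal would need $k$ pieces in Lemma~\ref{lem:assemble}, so we obtain them by another operation.
For a region $Y$, compute a region $\cl(Y)$ as follows: as long as some vertex of $N(Y)$ fails to feed some terminal from $Y$, add the first such vertex to $Y$.

The algorithm maintains a list of critical regions.
It generates candidate regions, and whenever a candidate is critical and new, it appends it to the list and outputs its cut.
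The first candidates are $\cl(\{s\})$ and the regions $X_{\{w\}}$ for $w\in R$.
The others come from two rules, which are applied until nothing new appears.
\begin{enumerate}[(R1)]
\item For a listed region $U$ and $v\in N(U)$, generate $\cl(U\cup\{v\})$.
\item For $1\leq p\leq k-1$, listed regions $U_1,\dots,U_p$ (not necessarily distinct) and vertices $v_j\in N(U_j)\setminus N^+(s)$, generate $\langle\,\bigcap_{j}(U_j\setminus N^-(v_j))\rangle$.
\end{enumerate}

\begin{claim}
Every critical region $X$ is listed.
\end{claim}

\begin{claimproof}
Suppose first that $X\cap R=\emptyset$, so that $X$ is tight for every terminal.
Let $Y\subseteq X$ be a region.
A vertex of $N(Y)$ that is not in $X$ belongs to $N(X)$, and so feeds every terminal from $Y$.
Hence the computation of $\cl(Y)$ only adds vertices of $X$.
It follows that $\cl(Y)\subseteq X$ and that $\cl(Y)$ is tight for every terminal.
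By Lemma~\ref{lem:tight}(ii), $\cl(Y)$ is critical.
In particular $\cl(\{s\})$ is a listed region inside $X$.
If $U\subsetneq X$ is a listed region, then there is $v\in N(U)\cap X$ because $X$ is a region, and (R1) gives a larger listed region inside $X$.
So $X$ is eventually listed.

For the critical regions with $X\cap R\neq\emptyset$, we use downward induction on $|X|$.
If $X$ is not an initial candidate, Lemma~\ref{lem:assemble} expresses it through $p\leq|R\setminus X|\leq k-1$ critical regions that strictly contain it.
These contain a terminal, so they are listed by induction.
Then (R2) generates $X$.
\end{claimproof}

We apply the rules in rounds.
Round $i$ performs the applications that involve the $i$th listed region and no later one, and the algorithm halts if there is no $i$th region.
The $i$th solution is thus output before round $i$ begins, and there are $t$ rounds in all.
With $n:=|V|$, the first $i$ rounds generate at most $in+k(in)^{k-1}$ candidates.
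Computing a candidate, testing whether it is critical, and looking it up in a trie each take $\poly(n)$ time.
The stated bounds follow.
\end{proof}

\section{The lower bound}

\begin{theorem}\label{thm:lower}
Let $k\geq 2$ and $a\geq 0$.
If \cutenum{} or \hornenum{} can be solved in total time $t^a\cdot\poly(|I|)$, then the satisfiability of any CNF $\psi$ on $n$ variables can be decided in time $2^{an/(k-1)}\cdot\poly(|\psi|)$.
\end{theorem}

\begin{proof}
Let $p:=k-1$.
After adding a constant number of unused variables, we may assume that $n\geq 2$ and $n=pb$ for an integer $b$.
We also add to $\psi$ the clause $(x_i\vee\overline{x_i})$ for each variable $x_i$.
Let $C_1,\dots,C_m$ be the resulting clauses, which we may assume to be non-empty.
We split $\{1,\dots,n\}$ into $p$ \emph{blocks} of $b$ consecutive indices.

The digraph $G$ has a root $s$, the $k$ terminals $u,w_1,\dots,w_p$, and two further kinds of vertices.
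For each clause $C_j$ there is a \emph{stage} $A_j:=\{a_{j,\ell}:\ell\in C_j\}$, with one vertex for each literal of the clause.
For each variable $x_i$ there is a \emph{layer} $L_i:=\{x_i,\overline{x_i}\}$, whose vertices we identify with the two literals.
Let $\occ(\ell):=\{a_{j,\ell}:\ell\in C_j\}$ be the set of occurrences of the literal $\ell$.
We put all arcs
\begin{itemize}
\item from $s$ to $A_1$, from $A_j$ to $A_{j+1}$ for $1\leq j<m$, and from $A_m$ to $u$;
\item from $\occ(\ell)$ to $\ell$, for each literal $\ell$;
\item from $L_{i+1}$ to $L_i$ for $1\leq i\leq n$, where $L_{n+1}:=L_1$;
\item from $L_{(r-1)b+1}$, the first layer of the $r$th block, to $w_r$, for $1\leq r\leq p$.
\end{itemize}
So the stages form a line from $s$ to $u$, and the layers form a circle with $p$ evenly spaced exits.

We view an assignment $\alpha$ of some of the variables as the set of literals that it makes true, and define
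\[
D(\alpha):=\bigcup_{\ell\in\alpha}\big(\{\ell\}\cup\occ(\overline{\ell})\big).
\]
Consider the following three families of vertex sets.
\begin{itemize}
\item $\mathcal{D}_1$ consists of the $m$ stages and the $k$ singletons formed by a terminal.
\item $\mathcal{D}_2$ consists of the sets $D(\alpha)\cup L_h$, where $1\leq h\leq n$ and $\alpha$ assigns exactly the variables that precede $x_h$ in its block.
\item $\mathcal{D}_3$ consists of the sets $D(\alpha)$, where $\alpha$ assigns all variables and satisfies $\psi$.
\end{itemize}
We have $|\mathcal{D}_1\cup\mathcal{D}_2|\leq B$, where $B:=m+k+p\,2^b$.

\begin{claim}\label{claim:cuts}
Every set in $\mathcal{D}_1\cup\mathcal{D}_2\cup\mathcal{D}_3$ is a cut, and every cut contains one of these sets.
\end{claim}

\begin{claimproof}
No arc goes from a layer to a stage or to $u$.
So every path from $s$ to $u$ meets every stage, and the sets in $\mathcal{D}_1$ are cuts.
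Let $D\in\mathcal{D}_2\cup\mathcal{D}_3$ be defined from the assignment $\alpha$.
Let $r$ be the block of $h$ if $D=D(\alpha)\cup L_h$, and any block otherwise.
Put $T:=\{w_r\}\cup\{\overline{\ell}:\ell\in\alpha\}$.
Every in-neighbor of a vertex of $T$ lies in $T\cup D$, and $s\notin T$.
Hence $w_r\notin X_D$, and $D$ is a cut.

Now let $D$ be a cut that contains no set of $\mathcal{D}_1$.
Every stage has a vertex outside $D$, so $X_D$ contains $u$ and all stage vertices outside $D$.
Hence $w_r\notin X_D$ for some $r$.
Call a layer \emph{dark} if it is disjoint from $X_D$.
As $w_r\notin D$, the first layer of the $r$th block is dark.

Suppose that $L_i$ is dark and not contained in $D$, and let $\overline{\ell}\in L_i\setminus D$.
No in-neighbor of $\overline{\ell}$ is in $X_D$.
Therefore $L_{i+1}$ is dark and $\occ(\overline{\ell})\subseteq D$.
If $\ell$ were not in $D$, we would get $\occ(\ell)\subseteq D$ in the same way, and $D$ would contain the stage of the clause $(x_i\vee\overline{x_i})$.
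So $\ell\in D$, and $D(\{\ell\})\subseteq D$.

Start at the first layer of the $r$th block and apply this argument to successive layers, going at most once around the circle.
Suppose that we meet a layer contained in $D$, and let $L_h$ be the first one.
Since we started at the beginning of a block, we have visited all the layers that precede $L_h$ in its block.
So $D$ contains a set of $\mathcal{D}_2$.
If we meet no such layer, then $D\supseteq D(\alpha)$ for an assignment $\alpha$ of all variables.
This assignment satisfies $\psi$, because the stage of a falsified clause would be contained in $D(\alpha)$.
So $D$ contains a set of $\mathcal{D}_3$.
\end{claimproof}

\begin{claim}\label{claim:iff}
There is a minimal cut outside $\mathcal{D}_1\cup\mathcal{D}_2$ if and only if $\psi$ is satisfiable.
\end{claim}

\begin{claimproof}
By Claim~\ref{claim:cuts}, such a cut belongs to $\mathcal{D}_3$, so its existence implies that $\psi$ is satisfiable.
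Conversely, let $\alpha$ satisfy $\psi$.
The cut $D(\alpha)$ contains no terminal, no whole stage, and no whole layer.
So a minimal cut inside it belongs to neither $\mathcal{D}_1$ nor $\mathcal{D}_2$.
\end{claimproof}

Let an algorithm for \cutenum{} have total time at most $t^aq(|I|)$, where $q$ is a polynomial.
We build the instance $I$ above in polynomial time and run the algorithm on it for $\lceil B^a\rceil q(|I|)$ steps.
If it has not halted, then there are more than $B$ minimal cuts, and $\psi$ is satisfiable by Claim~\ref{claim:iff}.
If it has halted, then $\psi$ is satisfiable exactly when some output lies in $\mathcal{D}_3$, which can be tested in polynomial time for each output.
Since $B\leq (m+2k)\,2^{n/p}$, the whole procedure takes time $2^{an/p}\cdot\poly(|\psi|)$.
\end{proof}

An algorithm with polynomial delay has total time $t\cdot\poly(|I|)$.
For $k=3$ it would thus decide CNF satisfiability in time $2^{n/2}\cdot\poly(|\psi|)$.
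More generally, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

\begin{corollary}\label{cor:seth}
Under SETH, for every $k\geq 2$ and $\varepsilon>0$, neither \cutenum{} nor \hornenum{} can be solved in total time $t^{k-1-\varepsilon}\cdot\poly(|I|)$.
In particular, under SETH and for every $k\geq 3$, both problems can be solved in incremental-polynomial time but not with polynomial delay.
\end{corollary}

\begin{corollary}\label{cor:eth}
Under ETH, there is $\delta>0$ such that for every $k\geq 2$, neither problem can be solved in total time $t^{\delta(k-1)}\cdot\poly(|I|)$.
In particular, under ETH, polynomial delay is impossible for every sufficiently large constant $k$.
\end{corollary}

\section{Clauses of size two}

We now allow any number of negative clauses, provided that all clauses have size at most two.
In graph terms, we list the minimal solutions of a vertex version of the digraph pair cut problem of Kratsch and Wahlstr\"om~\cite{KW20}.
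We traverse a graph of solutions as in~\cite{SS02}, and measure progress along an ordering that depends on the target, as in proximity search~\cite{CGM22}.

\begin{theorem}\label{thm:two}
The MSS of a Horn expression with hard and soft clauses, all of size at most two, can be listed with polynomial delay.
\end{theorem}

\begin{proof}
We assume that the negative clauses of $\phi$ are hard, and work in the digraph $G_\phi=(V,E)$.
Two vertices $c,c'$, possibly equal, \emph{conflict} if $\head(c)\Rightarrow y$ and $\head(c')\Rightarrow y'$ for some negative clause $(\overline{y}\vee\overline{y'})$, where $y=y'$ for a unit clause.
Let $\Gamma(v)$ be the set of vertices that conflict with $v$.
Call $D\subseteq V\setminus\{s\}$ \emph{feasible} if $X_D$ contains no conflict.
Feasibility is preserved under taking supersets, and by~\eqref{eq:model} the complements of the MSS are the minimal feasible sets.
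The set $N^+(s)$ is feasible since the hard clauses are satisfiable.

Let $D$ be a minimal feasible set and $v\in D$.
We define two moves.
\begin{itemize}
\item If $s,v\notin\Gamma(v)$, then \emph{opening} $v$ gives $D':=(D\setminus\{v\})\cup(N^+(v)\setminus X_D)\cup\Gamma(v)$.
\item If $s\notin N^-(v)$, then \emph{shielding} $v$ gives $D':=(D\setminus\{v\})\cup(N^-(v)\cap X_D)$.
\end{itemize}
In the first case $X_{D'}\subseteq (X_D\setminus\Gamma(v))\cup\{v\}$, and in the second case $X_{D'}\subseteq X_D$.
So $D'$ is feasible and does not contain $v$.
We complete the move by greedily reducing $D'$ to a minimal feasible set.
Let $D_0$ be a minimal feasible subset of $N^+(s)$.

\begin{claim}
Every minimal feasible set $D^*$ is reached from $D_0$ by a sequence of moves.
\end{claim}

\begin{claimproof}
Let $X^*:=X_{D^*}$.
By minimality, $D^*=N(X^*)$.
Let $O:=V\setminus N[X^*]$, and let $W$ be the set of vertices of $O$ that conflict with a vertex of $X^*$.
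Let $T\supseteq W$ be the set of vertices of $O$ that can reach $W$ inside $O$, and let $Z:=O\setminus T$.

We order $(X^*\setminus\{s\})\cup T$ as $v_1,\dots,v_q$.
First come the vertices of $X^*\setminus\{s\}$, each having $s$ or an earlier vertex as an in-neighbor.
Then come the vertices of $T$, each lying in $W$ or having an earlier vertex of $T$ as an out-neighbor.
Let $P_i:=Z\cup\{v_1,\dots,v_i\}$.
We show by induction on $i$ that some reachable minimal feasible set avoids $P_i$.
The set $D_0\subseteq N[X^*]$ avoids $P_0$.
Suppose that $D$ is reachable and avoids $P_{i-1}$.
We may assume that $v:=v_i$ belongs to $D$.

If $v\in X^*$, we open $v$.
This is allowed because $X^*$ contains no conflict.
The set $N^+(v)\setminus X_D$ avoids $Z$ because it lies in $N[X^*]$, and it avoids $v_1,\dots,v_{i-1}$ because these vertices lie in $X_D$.
The set $\Gamma(v)$ lies in $D^*\cup W$.
So the result avoids $P_i$.

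If $v\in T$, we shield $v$.
This is allowed because $v$ has no in-neighbor in $X^*$.
By the definition of $T$, it has no in-neighbor in $Z$ either.
As $D$ avoids $P_{i-1}$, we have $X^*\subseteq X_D$.
If an earlier vertex of $T$ were in $X_D$, then a path through earlier vertices of $T$ would put a vertex of $W$ in $X_D$, which would create a conflict.
Hence $N^-(v)\cap X_D$ avoids $P_{i-1}$, and the result avoids $P_i$.

A minimal feasible set that avoids $P_q$ is contained in $D^*$, and so equals $D^*$.
\end{claimproof}

We run a breadth-first search along the moves from $D_0$, storing the visited sets in a trie.
Each set has at most $2|V|$ moves, each computable in polynomial time.
Outputting a set when it leaves the queue gives polynomial delay.
\end{proof}

Together, the three theorems classify the expressions whose negative part is fixed.

\begin{corollary}\label{cor:dichotomy}
Fix a finite set $\mathcal{N}$ of negative clauses, none contained in another.
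Consider the expressions, with hard and soft clauses, that consist of $\mathcal{N}$ and of definite clauses of size at most two.
Their MSS can be listed in incremental-polynomial time.
Under SETH, they can be listed with polynomial delay if and only if every clause of $\mathcal{N}$ has size at most two.
\end{corollary}

\begin{proof}
Once made hard, the negative clauses still involve a bounded number of variables.
Let $\tau_1,\dots,\tau_k$ be the minimal sets of variables that meet all of them, with a repetition if needed to have $k\geq 2$.
The negative clauses hold exactly when all variables of some $\tau_j$ are false.
So we can replace them by the hard clauses $y\to z_j$ for $1\leq j\leq k$ and $y\in\tau_j$, together with the hard clause $(\overline{z_1}\vee\dots\vee\overline{z_k})$, where the $z_j$ are new variables.
As $k$ is bounded, Theorem~\ref{thm:upper} applies.

If all clauses of $\mathcal{N}$ have size at most two, Theorem~\ref{thm:two} gives polynomial delay.
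Otherwise, let $C\in\mathcal{N}$ have size $r\geq 3$.
Take an instance of \hornenum{} with $k=r$, and rename its variables so that its negative clause is $C$ and it uses no other variable of $\mathcal{N}$.
Each other clause of $\mathcal{N}$ has a variable outside $C$, which can be set to false.
Adding these clauses as hard clauses therefore does not change which sets of soft clauses can be kept, and Corollary~\ref{cor:seth} appl
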